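\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\searchprob}[3]{%
\begin{center}\begin{minipage}{0.96\linewidth}
\begin{tcolorbox}[arc=6pt,colback=white,colframe=black!50,boxsep=1pt]
\textsc{#1}\\[0.2ex]
\textbf{Input:} #2\\[0.2ex]
\textbf{Goal:} #3
\end{tcolorbox}
\end{minipage}\end{center}}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Claim}[Th]{Claim}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}

\title{Stabilizing hypergraph matchings\\ by separating or bribing the agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
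\maketitle

\begin{abstract}
A matching market need not have a stable outcome if it is not two-sided or if its contracts involve more than two agents. We ask how much manipulation such a market can require in the worst case. Our setting is the stable hypergraph matching problem with arbitrary hyperedge sizes and arbitrary capacities.

We show that there is always a feasible matching together with a partition of the $n$ agents into $O(\log n)$ groups such that no blocking hyperedge lies inside a group. Both can be found in time polynomial in the size of the hypergraph. The number of groups is optimal up to a constant factor, already for the stable roommates problem.

We then consider bribery, where a bribed agent may reorder its preferences and declare contracts unacceptable. A stable matching can always be ensured while at least $n/8$ agents keep their preferences, and a solution that spares $n/14$ agents can be found in polynomial time. For unit capacities, which covers the core of hedonic games, these bounds improve to $n/4$ and $n/8$. No constant fraction above $1/2$ can be guaranteed.

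Deleting agents gives no such guarantee. With capacities and parallel edges, there are arbitrarily large roommates instances in which no set of three or more agents admits a stable matching.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gale and Shapley~\cite{GS} proved that every marriage market has a stable matching. They also observed that this fails for roommates, and it fails for three-sided markets~\cite{NH} and for hedonic coalition formation games~\cite{BJ} as well. All of these are special cases of the stable hypergraph matching problem. Here the vertices are agents, the hyperedges are the possible contracts, and each agent has a capacity and a ranking of its contracts.

B\'erczi, Cs\'aji and Kir\'aly~\cite{BCK} studied how a stable outcome can be enforced by deleting agents or by modifying their preferences, and they determined the complexity of several such problems in graphs. We take up the question behind these problems: how large an intervention can be necessary at all?

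For roommates with unit capacities, the answer comes from a theorem of Tan~\cite{Tan90,Tan91}. After deleting at most $n/3$ of the $n$ agents, the rest have a stable matching. Let us call a set of agents \emph{quiet} for a matching if it contains no blocking contract. Tan's theorem gives a quiet set of size at least $2n/3$. Applied repeatedly to the deleted agents, it gives a partition of all agents into at most $\log_3 n+1$ sets that are quiet for the same matching. We show that both consequences hold, up to constant factors, in every hypergraph and for all capacities, although the theorem itself does not extend.

\paragraph{Previous work.}

A short proof that Tan's deletion rule is optimal was given in~\cite{BCK}. That paper also showed that optimal deletion is NP-hard in the presence of capacities, and studied the cheapest way to make a prescribed matching stable. Bribery in two-sided markets was investigated by Boehmer et al.~\cite{BBHN}. Bachrach et al.~\cite{Bachrach} bounded the subsidy needed to stabilize a cooperative game with transferable utility. Models in which only certain pairs are able to block were considered by Cechl\'arov\'a and Fleiner~\cite{CF} and by Askalidis et al.~\cite{Askalidis}. In these models the pairs that may block are part of the input.

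General existence results for hypergraphs are usually derived from Scarf's lemma, which yields a fractional stable matching~\cite{AF,BF}. Nguyen and Vohra~\cite{NV} and Cs\'aji~\cite{Csaji25} rounded such solutions to integral ones after changing the capacities. For hypergraphs, the change depends on the size of the largest hyperedge. Finding a fractional stable matching is PPAD-complete~\cite{Kintali}, and Cs\'aji~\cite{Csaji26} recently proved that finding near-feasible stable matchings with couples is PPAD-hard too.

Another approach is to bound the number of blocking coalitions; see Ostrovsky and Rosenbaum~\cite{OR} for triples and Fioravanti et al.~\cite{FFKV} for hedonic games. Glitzner and Manlove~\cite{GM} studied the largest number of blocking pairs at a single agent.

For unit capacities and hyperedges of size at most $k$, the agents who get to choose in a serial dictatorship form a quiet set of size at least $n/k$. We are not aware of an earlier linear bound that is independent of $k$, even without a requirement on the running time.

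\paragraph{Our results.}

We first show that deletion is not a general remedy. For every $n\ge3$, there is a capacitated roommates instance with parallel edges in which all but two of the $n$ agents must be deleted (Theorem~\ref{thm:deletion}).

Our main result concerns separating the agents. Suppose that the central authority can split the agents into groups, and that only members of the same group can arrange a deviation. The matching itself may use contracts between different groups. We prove that $O(\log n)$ groups always suffice, and we give a polynomial-time algorithm that finds the matching and the groups (Theorem~\ref{thm:main}). Equivalently, there is a matching whose blocking hyperedges form a hypergraph of chromatic number $O(\log n)$. The constant does not depend on the hyperedge sizes or the capacities. The bound is tight: there are roommates instances in which every matching leaves $\Omega(\log n)$ agents who pairwise block it (Theorem~\ref{thm:lower}).

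We then turn to bribery. If bribed agents may declare contracts unacceptable, then the sets of agents that can be left unbribed are exactly the quiet sets. We show that there is always a quiet set with at least $1/8$ of the agents, and that one with at least $1/14$ of them can be found in polynomial time (Theorem~\ref{thm:bribe}). For unit capacities the corresponding fractions are $1/4$ and $1/8$ (Theorem~\ref{thm:unit}). In particular, every hedonic game has an individually rational partition for which some quarter of the agents contains no blocking coalition. No constant above $1/2$ is possible (Theorem~\ref{thm:half}). We do not determine the best constants.

The proofs do not use Scarf's lemma. We assign acceptance thresholds to the agents and build matchings greedily from the contracts that exceed them. The key step merges two threshold vectors. It either makes many agents quiet or produces a new vector that is lower than both for most agents. Hilbert's inequality shows that, for a suitable choice of the two vectors, the second outcome occurs only polynomially many times.

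Several ingredients have precedents. The symmetry argument by which we choose the two vectors comes from work on stable lotteries and undominated committees~\cite{CJMW,JMW,Six}. Weighting all time scales equally resembles the gap constructions for the maximum acyclic subgraph problem~\cite{GMR}. The use of a fixed point together with two independent samples in Section~\ref{sec:bribe} is in the spirit of Correa and Cristi~\cite{CC}. Nested preference triangles, with different preferences and for a different measure of instability, appear in~\cite{GM}.

\medskip

Section~\ref{sec:prelim} contains the definitions and the two classical theorems that we use. Vertex deletion is treated in Section~\ref{sec:del}, separation in Section~\ref{sec:sep}, and bribery in Section~\ref{sec:bribe}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notation.}

We write $[k]\coloneqq\{1,\dots,k\}$. For a weight function $w$ and a set $U$, let $w(U)\coloneqq\sum_{v\in U}w(v)$. A \emph{hypergraph} $H=(V,E)$ consists of a finite set $V$ and a finite family $E$ of nonempty subsets of $V$. Parallel hyperedges are allowed, and $n\coloneqq|V|$. For $F\subseteq E$, the set of hyperedges of $F$ containing a vertex $v$ is denoted by $F(v)$, and the set of those contained in $U\subseteq V$ by $F[U]$. In algorithmic statements, the hyperedges are listed explicitly and the input numbers are rational.

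\paragraph{Stable hypergraph matchings.}

A \emph{preference system} $(H,q,p)$ consists of a hypergraph $H=(V,E)$, a positive integer capacity $q(v)$ for each agent $v\in V$, and a real \emph{value} $p_v(e)$ for each $v\in V$ and $e\in E(v)$. Larger values are better, and only their order matters.

A set $M\subseteq E$ is a \emph{$q$-matching} if $|M(v)|\le q(v)$ for all $v$. An agent is \emph{saturated} if equality holds. A hyperedge $e\in E\setminus M$ is \emph{dominated at} $v\in e$ if $v$ is saturated and $p_v(f)\ge p_v(e)$ for every $f\in M(v)$. It \emph{blocks} $M$ if it is dominated at none of its vertices, and $M$ is \emph{stable} if nothing blocks it. When all capacities are one, we speak of \emph{matchings}. If in addition $H$ is a simple graph, then we have a \emph{stable roommates instance}.

Ties are allowed, in which case our notion is weak stability. A blocking hyperedge remains blocking when ties are broken. Hence our negative examples remain valid with strict preferences.

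In a \emph{hedonic game}, each agent ranks the coalitions containing it. A coalition blocks a partition of the agents if all its members strictly prefer it to their own parts, and the \emph{core} consists of the unblocked partitions. To obtain a preference system, give all agents capacity one and take as hyperedges the coalitions that all members strictly prefer to being alone. A matching, completed with singletons, is then an individually rational partition. The blocking coalitions of this partition are exactly the blocking hyperedges.

\paragraph{Quiet sets and bribery.}

A set $U\subseteq V$ is \emph{quiet for} a $q$-matching $M$ if no hyperedge of $E[U]$ blocks $M$. If $M\subseteq M'$ are $q$-matchings, then $M'(v)=M(v)$ for every agent saturated by $M$. Therefore a set that is quiet for $M$ is also quiet for $M'$.

A \emph{bribed} agent may change its values and may declare some of its hyperedges unacceptable. These hyperedges are removed from the system. Capacities do not change, and no hyperedges are created.

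\begin{Claim}\label{cl:bribe}
A system with a stable $q$-matching can be obtained by bribing the agents of $V\setminus U$ if and only if $U$ is quiet for some $q$-matching.
\end{Claim}
\begin{proof}
If $U$ is quiet for $M$, let the bribed agents declare all their hyperedges outside $M$ unacceptable. Every remaining hyperedge outside $M$ lies in $U$, so it does not block. Conversely, let $M$ be stable after the bribery. The hyperedges of $E[U]$ and the values of the agents in $U$ are unchanged, so $U$ is quiet for $M$ in the original system.
\end{proof}

A saturated bribed agent can achieve the same effect by moving $M(v)$ to the top of its list. Declaring hyperedges unacceptable is thus needed only for unsaturated agents; see also Remark~\ref{rem:trunc}.

\paragraph{Two classical theorems.}

For the following form of Hilbert's inequality, see~\cite[Theorem~294]{HLP}.

\begin{Th}[Hilbert, Schur]\label{thm:hilbert}
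For all real vectors $f,g\in\mathbb{R}^T$,
\[
\Bigl|\sum_{s\ne t}\frac{f_s g_t}{t-s}\Bigr|\le\pi\,\|f\|_2\,\|g\|_2 .
\]
\end{Th}

The next theorem is equivalent to Brouwer's fixed point theorem, see~\cite{Kulpa}.

\begin{Th}[Poincar\'e, Miranda]\label{thm:pm}
Let $f\colon[0,d]^V\to\mathbb{R}^V$ be continuous. Suppose that $f_v(\xi)\le0$ whenever $\xi(v)=0$, and $f_v(\xi)\ge0$ whenever $\xi(v)=d$. Then $f(\xi)=0$ for some $\xi$.
\end{Th}

\section{Vertex deletion}
\label{sec:del}

Call a set $S\subseteq V$ \emph{solvable} if the system restricted to $(S,E[S])$ has a stable $q$-matching. Tan's theorem provides a solvable set of size at least $2n/3$ in every stable roommates instance. Nothing of this kind holds for general preference systems, even when all contracts are between two agents.

\begin{Th}\label{thm:deletion}
For every $n\ge3$, there is a preference system on a graph with $n$ vertices and parallel edges, with strict preferences and capacities less than $4n$, in which no set of at least three agents is solvable.
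\end{Th}
\begin{proof}
Let $V=[n]$ and $q(v)=4n-2v+1$. For each pair $i<j$ and each integer $t$ with $i+j-2n\le t\le n$, add an edge $e_{ij}^t$ between $i$ and $j$. Its \emph{key} is the pair
\[
\bigl(\max\{i,j,t\},\ i+j+t\bigr).
\]
Every agent prefers edges with lexicographically smaller keys. Among edges with the same key, agent $v$ ranks the other endpoints in the order $v+1,\dots,n,1,\dots,v-1$, from best to worst. Parallel edges have different keys, so the preferences are strict.

Let $a<b<c$ be the three smallest elements of a set $S$. The edges of $E[S]$ with key $(c,a+b+c)$ are $e_{ab}^c$, $e_{ac}^b$ and $e_{bc}^a$. They form a triangle in which $a$ prefers $b$, $b$ prefers $c$, and $c$ prefers $a$.

Let $F$ be the set of edges of $E[S]$ with smaller keys. It consists of the edges $e_{ab}^t$ with $t<c$, the edges $e_{ac}^t$ with $t<b$, and the edges $e_{bc}^t$ with $t<a$. The numbers of these edges are
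\[
2n+c-a-b,\qquad 2n+b-a-c,\qquad 2n+a-b-c,
\]
respectively. Hence $|F(v)|=4n-2v=q(v)-1$ for each $v\in\{a,b,c\}$.

Suppose that $M$ is a stable $q$-matching on $S$. No edge of $F$ can be dominated, so $F\subseteq M$. Each of $a,b,c$ has one unit of capacity left, so $M$ contains at most one edge of the triangle. A triangle edge can be dominated at $v$ only if $M$ contains a triangle edge that $v$ prefers. Thus at most one triangle edge is dominated, and a remaining one blocks $M$, a contradiction.
\end{proof}

The example uses parallel edges and capacities that grow with $n$, so it gives no bound for the simple graphs considered in~\cite{BCK}. It shows that in general a large quiet set has to rely on contracts with agents outside it.

\section{Separating the agents}
\label{sec:sep}

In this section we determine the worst-case optimum of the following problem up to a constant factor.

\searchprob{quiet-partition}{A preference system $(H,q,p)$.}{Find a $q$-matching $M$ and a partition of $V$ into as few sets as possible, each of which is quiet for $M$.}

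\subsection{Thresholds}
\label{sec:thresholds}

We first \emph{normalize} the system. Replace $q(v)$ by $\min\{q(v),|E(v)|+1\}$. Let $d\coloneqq|E|+1$, and replace the values of each agent by integers from $\{2,\dots,d\}$ in the same order. These steps change neither the $q$-matchings nor their blocking hyperedges. Finally, for each agent $v$, add $q(v)+1$ copies of the hyperedge $\{v\}$ with value $1$. We call these new hyperedges \emph{loops}, and from now on $E$ includes them. The normalized system has polynomial size.

If an original hyperedge is dominated at $v$, then $M(v)$ contains no loop. Consequently, a set that is quiet for $M$ in the normalized system is quiet in the original one after the loops are removed from $M$. It therefore suffices to prove our positive results for normalized systems.

For $Y\subseteq V$ and a vector $x\in\{0,\dots,d\}^Y$ of \emph{thresholds}, define
\[
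E_x\coloneqq\{e\in E[Y]\mid p_v(e)>x(v)\text{ for all }v\in e\}.
\]
Let $M$ be a $q$-matching and let $Y$ be its set of unsaturated agents. We call $x\in\{0,\dots,d\}^Y$ \emph{$M$-light} if $M\cup E_x$ is a $q$-matching. An $M$-light vector has no zero entry, since $x(v)=0$ would put all $q(v)+1$ loops at $v$ into $E_x$.

A \emph{state} is a pair $(M,y)$, where $M$ is a $q$-matching with unsaturated set $Y$, and $y\in\{0,\dots,d\}^Y$ satisfies
\begin{itemize}\itemsep0em
\item[(S1)] $E_y\subseteq M$, and
\item[(S2)] $p_v(f)\ge y(v)$ for all $v\in Y$ and $f\in M(v)$.
\end{itemize}
By (S1), the vector $y$ is $M$-light. In the \emph{initial state}, $M$ is empty and all entries of $y$ are $d$.

Our basic operation is given as Algorithm~\ref{alg:merge}. Minima of vectors are taken coordinatewise, and $z-1$ is obtained by decreasing every entry of $z$ by one.

\begin{algorithm}[h!]
\caption{Merging two light vectors.}\label{alg:merge}
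\begin{algorithmic}[1]
\Statex \textbf{Input:} A state $(M,y)$ with unsaturated set $Y$, and $M$-light vectors $x,x'$.
\Statex \textbf{Output:} A $q$-matching $M'$, a set $X=U_1\cup U_2\cup U_3$, and a vector $x^+$.
\State Set $z\leftarrow\min\{x,x',y\}$.
\State Set $A_1\leftarrow\{v\in Y\mid z(v)=x(v)\}$ and $A_2\leftarrow\{v\in Y\setminus A_1\mid z(v)=x'(v)\}$.
\State Set $A_3\leftarrow Y\setminus(A_1\cup A_2)$.
\State Set $M'\leftarrow M\cup E_x[A_1]\cup E_{x'}[A_2]$.\label{st:preload}
\State Add hyperedges of $E_{z-1}$ to $M'$ one by one, as long as the capacities allow.\label{st:greedy}
\State Let $X$ be the set of agents of $Y$ saturated by $M'$, and set $U_i\leftarrow X\cap A_i$ for $i\in[3]$.
\State Set $x^+(v)\leftarrow d$ for $v\in X$, and $x^+(v)\leftarrow z(v)-1$ for $v\in Y\setminus X$.
\State \textbf{return} $M'$, $X$, $U_1,U_2,U_3$, $x^+$
\end{algorithmic}
\end{algorithm}

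\begin{Claim}\label{cl:merge}
The output of Algorithm~\ref{alg:merge} has the following properties.
\begin{itemize}\itemsep0em
\item[(a)] $M'$ is a $q$-matching containing $M$, and $U_1,U_2,U_3$ are quiet for $M'$.
\item[(b)] The vector $x^+$ is $M$-light, and $x^+(v)<\min\{x(v),x'(v)\}$ for every $v\in Y\setminus X$.
\item[(c)] If $y'$ is the restriction of $x^+$ to $Y\setminus X$, then $(M',y')$ is a state.
\end{itemize}
\end{Claim}
\begin{proof}
After Step~\ref{st:preload}, the hyperedges of $M'$ at an agent of $A_1$ belong to $M\cup E_x$, and those at an agent of $A_2$ belong to $M\cup E_{x'}$. The other agents have received no new hyperedge. Since $x$ and $x'$ are $M$-light, $M'$ is a $q$-matching at this point, and Step~\ref{st:greedy} preserves this.

At the end of the algorithm,
\begin{equation}\label{eq:floor}
p_v(f)\ge z(v)\qquad\text{for all }v\in Y\text{ and }f\in M'(v).
\end{equation}
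For $f\in M$ this follows from (S2). Every other hyperedge of $M'$ belongs to $E_{z-1}$, and the values are integers.

Suppose that $e\subseteq U_1$ blocks $M'$. Each $v\in e$ is saturated, so $p_v(e)>p_v(f)$ for some $f\in M'(v)$. By~\eqref{eq:floor}, we get $p_v(e)>z(v)=x(v)$. Hence $e\in E_x[A_1]\subseteq M'$, a contradiction. The same argument with $x'$ applies to $U_2$. On $A_3$ we have $z=y$, so a blocking hyperedge inside $U_3$ would belong to $E_y\subseteq M$. This proves (a).

No value exceeds $d$, so $E_{x^+}=E_{z-1}[Y\setminus X]$. All agents of such a hyperedge are unsaturated by $M'$. Since Step~\ref{st:greedy} has ended, $E_{x^+}\subseteq M'$. Thus $M\cup E_{x^+}$ is a $q$-matching. The inequality in (b) follows from the definition of $x^+$.

Finally, the unsaturated set of $M'$ is $Y\setminus X$. We have just seen that $E_{y'}=E_{x^+}\subseteq M'$, which is (S1), while (S2) follows from~\eqref{eq:floor}.
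\end{proof}

\subsection{Logarithmically many groups suffice}

We want a merge for which $X$ is large. If $X$ is small, then $x^+$ improves on both input vectors for most agents. This gives no immediate bound on the number of attempts, because the thresholds on $X$ are reset to $d$. Algorithm~\ref{alg:phase} therefore keeps all earlier vectors and merges two that are low compared with the whole history. A vector obtained $r$ steps earlier receives weight $1/r$ in this comparison.

\begin{algorithm}[h!]
\caption{One phase.}\label{alg:phase}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A state $(M,y)$ with unsaturated set $Y$, and nonnegative weights $w$ on $Y$.
\Statex \textbf{Output:} A new state $(M',y')$ and three sets that are quiet for $M'$.
\State Set $x_1\leftarrow y$.
\For{$t=2,3,\dots$}
\State Choose $i,j\in[t-1]$, not necessarily distinct, that minimize
\Statex \qquad\qquad $\displaystyle \Phi_t(i,j)\coloneqq\sum_{s=1}^{t-1}\frac{w\bigl(\{v\in Y\mid x_s(v)<\min\{x_i(v),x_j(v)\}\}\bigr)}{t-s}$.
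\State Run Algorithm~\ref{alg:merge} on $(M,y)$, $x_i$ and $x_j$.
\If{$w(X)\ge w(Y)/7$}
\State \textbf{return} $(M',y')$ and $U_1,U_2,U_3$, where $y'$ is the restriction of $x^+$ to $Y\setminus X$
\EndIf
\State Set $x_t\leftarrow x^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Th}\label{thm:phase}
On a normalized system, Algorithm~\ref{alg:phase} runs in polynomial time. It returns a state $(M',y')$ with $M\subseteq M'$ and three sets that are quiet for $M'$. These sets partition the newly saturated agents, and their total weight is at least $w(Y)/7$.
\end{Th}
\begin{proof}
By Claim~\ref{cl:merge}, every $x_t$ is $M$-light, and the output has the stated properties. Iteration $t$ takes time polynomial in $t$ and the input size, so it remains to bound the number of iterations. If $w(Y)=0$, then the first iteration is the last. We may therefore assume that $w(Y)=1$.

Suppose that $x_1,\dots,x_T$ have been defined, and consider
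\[
\Psi\coloneqq\sum_{v\in Y}w(v)\sum_{1\le s<t\le T}\frac{\sgn\bigl(x_s(v)-x_t(v)\bigr)}{t-s}.
\]
We estimate $\Psi$ from both sides. The lower bound expresses that every new vector tends to lie below the earlier ones.

\begin{Claim}\label{cl:down}
$\Psi\ge T(\ln T-1)/21$.
\end{Claim}
\begin{proof}
Fix $t$ with $2\le t\le T$, and let $h_t\coloneqq\sum_{s<t}1/(t-s)\ge\ln t$. Draw three indices independently from $[t-1]$, where index $s$ has probability $1/((t-s)h_t)$. For any agent, at most one of the three corresponding thresholds is strictly smaller than both others. By symmetry, the third one has this property with probability at most $1/3$. Hence the expected value of $\Phi_t$ at the first two indices is at most $h_t/3$. The pair chosen by the algorithm therefore satisfies $\Phi_t(i,j)\le h_t/3$.

Let $X$ be the set computed in iteration $t$. As the algorithm did not stop, $w(X)<1/7$. By Claim~\ref{cl:merge}(b), we have $x_s(v)>x_t(v)$ unless $v\in X$ or $x_s(v)<\min\{x_i(v),x_j(v)\}$. Consequently,
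\[
\sum_{s<t}\sum_{v\in Y}w(v)\frac{\sgn\bigl(x_s(v)-x_t(v)\bigr)}{t-s}
\ \ge\ h_t-2\Bigl(\frac{h_t}{7}+\frac{h_t}{3}\Bigr)=\frac{h_t}{21}.
\]
Summing over $t$ and using $\ln T!\ge T(\ln T-1)$ proves the claim.
\end{proof}

The upper bound holds because a sequence with few distinct values cannot decrease on many time scales at once. Let $b\coloneqq\lceil\log_2d\rceil$.

\begin{Claim}\label{cl:hilbert}
For every sequence $a_1,\dots,a_T\in[d]$,
\[
\sum_{1\le s<t\le T}\frac{\sgn(a_s-a_t)}{t-s}\le\frac{\pi bT}{2}.
\]
\end{Claim}
\begin{proof}
The left-hand side equals the sum of $1/(t-s)$ over all ordered pairs $(s,t)$ with $a_s>a_t$, where $s$ may be smaller or larger than $t$. Write each $a_t-1$ in binary with $b$ digits, starting with the most significant one. For a binary word $\alpha$ of length less than $b$, let $P_\alpha$ and $Q_\alpha$ be the sets of indices whose expansion begins with $\alpha1$ and $\alpha0$, respectively.

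The sets $P_\alpha\times Q_\alpha$ partition the pairs with $a_s>a_t$. Applying Theorem~\ref{thm:hilbert} to the characteristic vectors of $P_\alpha$ and $Q_\alpha$ gives
\[
\sum_{(s,t)\in P_\alpha\times Q_\alpha}\frac1{t-s}\le\pi\sqrt{|P_\alpha||Q_\alpha|}\le\frac\pi2\bigl(|P_\alpha|+|Q_\alpha|\bigr).
\]
Every index belongs to $P_\alpha\cup Q_\alpha$ for exactly $b$ words $\alpha$, and the claim follows.
\end{proof}

The entries of light vectors lie in $[d]$, so Claim~\ref{cl:hilbert} yields $\Psi\le\pi bT/2$. Together with Claim~\ref{cl:down}, this gives $\ln T\le1+21\pi b/2\le1+33b$. Hence $T\le3(2d)^{48}$.
\end{proof}

Repeating the phase gives our main result.

\begin{Th}\label{thm:main}
For every preference system on $n$ agents, one can find in polynomial time a $q$-matching $M$ and a partition of $V$ into at most $20\ln n+3$ sets that are quiet for $M$. Moreover, for every positive integer $i$, all but at most $(6/7)^in$ agents are covered by at most $3i$ of these sets.
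\end{Th}
\begin{proof}
Normalize the system. Starting from the initial state, apply Algorithm~\ref{alg:phase} with unit weights until all agents are saturated. By Theorem~\ref{thm:phase}, at most $(6/7)^in$ agents are unsaturated after $i$ phases. There are thus at most $\log_{7/6}n+1$ phases, and each contributes at most three sets. Note that $3/\ln(7/6)<20$.

The sets obtained partition $V$. Later phases only add hyperedges, so each set is quiet for the final $q$-matching. Removing the loops completes the proof.
\end{proof}

\begin{Rem}
The exponent in the running time is large, and we have not optimized it. If only existence is required, then Hilbert's inequality can be replaced by the theorem of Charikar et al.~\cite{Six} on undominated pairs of candidates. The voters are the agents, the candidates are the light vectors, and each voter prefers lower thresholds. This does not directly give an efficient algorithm, as there may be exponentially many light vectors.
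\end{Rem}

\subsection{Logarithmically many groups are necessary}

\begin{Th}\label{thm:lower}
For every $h\ge1$, there is a stable roommates instance with $n=3^h$ agents and complete strict preferences such that, for every matching $M$, some set of at least $(h+1)/7$ agents has the property that any two of them block $M$. In particular, every partition into quiet sets has more than $(\log_3n)/7$ parts.
\end{Th}
\begin{proof}
We describe an instance with ties, which can be broken arbitrarily. Let $V=\mathbb{Z}_3^h$. For distinct $u,v\in V$, let $i$ be the largest coordinate in which they differ, and set
\[
p_u(uv)\coloneqq\begin{cases} i&\text{if }v_i=u_i+1,\\ -i&\text{if }v_i=u_i-1.\end{cases}
\]
Thus $p_u(uv)=-p_v(uv)$.

Fix a matching $M$. Let $\val(u)$ be the value for $u$ of its matching edge, and let $\val(u)\coloneqq-(h+1)$ if $u$ is unmatched. An edge $uv$ blocks $M$ exactly when $p_u(uv)>\val(u)$ and $p_v(uv)>\val(v)$.

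An \emph{$i$-cell} is a set of $3^i$ agents obtained by fixing the coordinates $i+1,\dots,h$. For $i\ge1$, an $i$-cell $B$ splits according to coordinate $i$ into three $(i-1)$-cells $B_0,B_1,B_2$. Define
\[
\sigma(B)\coloneqq\sum_{u\in B}\sgn(\val(u)).
\]
This number is odd, and $\sigma(B)=\sigma(B_0)+\sigma(B_1)+\sigma(B_2)$. A matching edge inside $B$ contributes zero to $\sigma(B)$, and an agent of $B$ that is not matched inside $B$ has $|\val(u)|>i$. Therefore
\begin{equation}\label{eq:low}
\text{at least $-\sigma(B)$ agents of an $i$-cell $B$ have $\val(u)<-i$.}
\end{equation}

\begin{Claim}\label{cl:clique}
Every $i$-cell $B$ contains at least $(i-\sigma(B))/7$ agents with negative $\val$, any two of which block $M$.
\end{Claim}
\begin{proof}
We use induction on $i$. For $i=0$, take the single agent of $B$ if $\sigma(B)=-1$, and the empty set otherwise.

Let $i\ge1$. If $\sigma(B_c)\le\sigma(B)-1$ for some $c$, then the set given by induction in $B_c$ is large enough. Assume now that $\sigma(B_c)\ge\sigma(B)$ for all $c$. Summing gives $\sigma(B)\ge3\sigma(B)$. Since $\sigma(B)$ is odd, $D\coloneqq-\sigma(B)$ is positive. Furthermore, $\sigma(B_c)\le-D+2D=D$ for every $c$.

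By~\eqref{eq:low}, some $B_c$ contains a set $L$ of $\lceil D/3\rceil$ agents with $\val(u)<-i$. Any two of them block $M$, because all values of edges inside $B$ are at least $-i$. Let $K$ be the set given by induction in $B_{c-1}$, where the index is taken modulo $3$. For $u\in L$ and $v\in K$, we have
\[
p_u(uv)=-i>\val(u)\qquad\text{and}\qquad p_v(uv)=i>\val(v).
\]
Hence any two agents of $K\cup L$ block $M$. As $7\lceil D/3\rceil\ge2D+1$, we obtain
\[
|K\cup L|\ge\frac{i-1-D}{7}+\frac{2D+1}{7}=\frac{i-\sigma(B)}{7}.\qedhere
\]
\end{proof}

The number $-\sigma(V)$ counts the unmatched agents, so it is at least one. The theorem follows by applying Claim~\ref{cl:clique} to $B=V$.
\end{proof}

\begin{Rem}
For $0<\varepsilon<1/3$, Theorem~\ref{thm:main} shows that $O(\log(1/\varepsilon))$ groups suffice if $\varepsilon n$ agents may also be bribed. This trade-off is tight as well. Take disjoint copies of the instance of Theorem~\ref{thm:lower}, with the largest $h$ for which $3^h<1/\varepsilon$. A set of at most $\varepsilon n$ agents misses one of the copies, and that copy needs at least $(h+1)/7$ groups.
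\end{Rem}

\section{Preference modifications}
\label{sec:bribe}

We now want to ensure a stable $q$-matching while sparing as many agents as possible. Some agents may be harder to bribe than others, so we allow weights. By Claim~\ref{cl:bribe}, this is the following problem.

\searchprob{max-quiet-set}{A preference system $(H,q,p)$ and nonnegative weights $w$ on $V$.}{Find a $q$-matching $M$ and a set $U$ that is quiet for $M$ such that $w(U)$ is maximum.}

\subsection{Sparing a constant fraction of the agents}

The first phase of the previous algorithm already gives a constant fraction. Better existence bounds follow from thresholds at which all agents are balanced in the following sense.

\begin{Claim}\label{cl:balance}
Suppose that a set $Y(z)\subseteq V$ is given for every $z\in\{0,\dots,d\}^V$, such that $v\notin Y(z)$ if $z(v)=0$, and $v\in Y(z)$ if $z(v)=d$. Then there is a random vector $Z\in\{0,\dots,d\}^V$ with $\Pr[v\in Y(Z)]=1/2$ for all $v\in V$, such that any two vectors in its support differ by at most one in each coordinate.
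\end{Claim}
\begin{proof}
For $\xi\in[0,d]^V$, let $Z_\xi$ have the distribution
\[
\Pr[Z_\xi=z]=\prod_{v\in V}\max\{0,\,1-|\xi(v)-z(v)|\}.
\]
That is, each coordinate of $\xi$ is independently rounded down or up, and integer coordinates stay fixed. The function $f_v(\xi)\coloneqq\Pr[v\in Y(Z_\xi)]-1/2$ is continuous. It equals $-1/2$ when $\xi(v)=0$ and $1/2$ when $\xi(v)=d$. By Theorem~\ref{thm:pm}, $f$ has a zero $\xi$, and we take $Z=Z_\xi$.
\end{proof}

\begin{Th}\label{thm:bribe}
For every preference system and all nonnegative weights $w$, there is a $q$-matching with a quiet set of weight at least $w(V)/8$. A $q$-matching with a quiet set of weight at least $w(V)/14$ can be found in polynomial time.
\end{Th}
\begin{proof}
We may assume that the system is normalized and that $w(V)=1$. For the algorithmic statement, run Algorithm~\ref{alg:phase} once from the initial state. All entries of $y$ are $d$, so the set $A_3$ is empty in every merge. By Theorem~\ref{thm:phase}, one of $U_1$ and $U_2$ has weight at least $1/14$.

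We turn to the existence statement. For $z\in\{0,\dots,d\}^V$, let $Y(z)$ be a set of maximum weight among the sets $Y$ for which $E_z[Y]$ is a $q$-matching. Subject to this, choose it of maximum size. If $z(v)=0$, then the loops at $v$ force $v\notin Y(z)$. If $z(v)=d$, then no hyperedge of $E_z$ contains $v$, so $v\in Y(z)$.

Let $Z$ be given by Claim~\ref{cl:balance}. The expected weight of $Y(Z)$ is $1/2$, and the expected weight of the union of two independent copies of $Y(Z)$ is $3/4$. Hence the support of $Z$ contains vectors $z_0,z_1,z_2$ with
\[
w(Y(z_0))\le\frac12\qquad\text{and}\qquad w\bigl(Y(z_1)\cup Y(z_2)\bigr)\ge\frac34 .
\]
Put $A_1\coloneqq Y(z_1)$ and $A_2\coloneqq Y(z_2)\setminus A_1$. These sets are disjoint, so $E_{z_1}[A_1]\cup E_{z_2}[A_2]$ is a $q$-matching. Add hyperedges of $E_{z_0}$ to it as long as the capacities allow. Let $M$ be the result, and let $X$ be its set of saturated agents.

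Since nothing more can be added, $E_{z_0}[V\setminus X]\subseteq M$. The choice of $Y(z_0)$ gives $w(V\setminus X)\le1/2$, and therefore $w(X\cap A_1)+w(X\cap A_2)\ge1/4$.

It remains to check that $X\cap A_i$ is quiet for $i\in\{1,2\}$. Every $f\in M$ belongs to some $E_{z_j}$, so $p_v(f)\ge z_j(v)+1\ge z_i(v)$ for all $v\in f$. A blocking hyperedge $e\subseteq X\cap A_i$ would thus satisfy $p_v(e)>z_i(v)$ for all $v\in e$. But then $e\in E_{z_i}[A_i]\subseteq M$, a contradiction.
\end{proof}

For unit capacities, the bounds improve and the algorithm becomes much simpler.

\begin{Th}\label{thm:unit}
Suppose that all capacities are one. For all nonnegative weights $w$, there is a matching with a quiet set of weight at least $w(V)/4$. A matching with a quiet set of at least $n/8$ agents can be found in polynomial time.
\end{Th}
\begin{proof}
Assume that the system is normalized. For $z\in\{0,\dots,d\}^V$, let $M_z$ be the maximal matching of $E_z$ found greedily in a fixed order, and let $Y(z)$ be the set of agents that it does not cover. Because of the loops, $z(v)=0$ implies $v\notin Y(z)$. Also, $z(v)=d$ implies $v\in Y(z)$.

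\begin{Claim}\label{cl:two}
For any $z$ and $z'$, the set $U(z,z')\coloneqq\{v\in Y(z')\setminus Y(z)\mid z'(v)\le z(v)+1\}$ is quiet for $M_z$.
\end{Claim}
\begin{proof}
Each $v\in U(z,z')$ has a hyperedge in $M_z$ of value at least $z(v)+1\ge z'(v)$. A blocking hyperedge inside $U(z,z')$ would therefore belong to $E_{z'}$. As it is contained in $Y(z')$, it could be added to $M_{z'}$, contradicting maximality.
\end{proof}

Let $Z$ and $Z'$ be independent copies of the random vector from Claim~\ref{cl:balance}. Then $U(Z,Z')=Y(Z')\setminus Y(Z)$, and this set contains each agent with probability $1/4$. The first statement follows.

For the algorithm, let $T\coloneqq2nd$ and choose $z_1$ arbitrarily. For $t\in[T]$, set
\[
z_{t+1}(v)\coloneqq\begin{cases}z_t(v)-1&\text{if }v\in Y(z_t),\\ z_t(v)+1&\text{otherwise.}\end{cases}
\]
The thresholds stay in $\{0,\dots,d\}$. We return the largest of the sets $U(z_s,z_t)$ with $s,t\in[T]$, together with $M_{z_s}$.

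Fix an agent $v$, and say that a step of its threshold between $a-1$ and $a$ has \emph{level} $a$. Then $v\in U(z_s,z_t)$ exactly when step $s$ goes up, step $t$ goes down, and the level of step $s$ is at least that of step $t$. At each level $a$, the numbers of upward and downward steps differ by at most one. Let $m_a$ be the smaller of the two, so that $\sum_am_a\ge(T-d)/2$. The number of pairs $(s,t)$ with $v\in U(z_s,z_t)$ is at least
\[
\sum_{a\ge a'}m_am_{a'}\ge\frac12\Bigl(\sum_am_a\Bigr)^2\ge\frac{(T-d)^2}{8}.
\]
Hence the returned set has size at least $n(1-d/T)^2/8>(n-1)/8$. As the size is an integer, it is at least $n/8$.
\end{proof}

\begin{Cor}
Every hedonic game with $n$ agents has an individually rational partition and a set of at least $n/4$ agents that contains no blocking coalition. The partition belongs to the core once each of the other agents moves its own part to the top of its ranking. \hfill\qed
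\end{Cor}

\begin{Rem}
The existence bounds hold for all weights. By the minimax theorem, there is thus a probability distribution over pairs $(M,U)$, with $U$ quiet for $M$, under which every agent is spared with probability at least $1/8$. For unit capacities, the probability is at least $1/4$.
\end{Rem}

\subsection{Limits of bribery}

With large coalitions, Tan's fraction $2/3$ cannot be reached.

\begin{Th}\label{thm:half}
For every $\varepsilon>0$, there are arbitrarily large preference systems with unit capacities and no parallel hyperedges in which every quiet set of every matching has fewer than $(1/2+\varepsilon)n$ agents.
\end{Th}
\begin{proof}
Fix an integer $K\ge\max\{4,3/\varepsilon\}$. Let $V$ consist of $K$ classes of size $r$, where $r$ is large. The hyperedges are all sets of size $m\coloneqq\lfloor n/2\rfloor+1$.

A \emph{type} is a vector of $K$ nonnegative integers with sum $K^2$. The number $N$ of types does not depend on $r$. Give every hyperedge an independent, uniformly random type. A set of $m+r$ agents contains $\binom{m+r}{r}\ge2^r$ hyperedges. The probability that some such set misses some type is therefore at most $2^{Kr}N(1-1/N)^{2^r}$, which is less than one for large $r$. Fix an assignment in which every set of $m+r$ agents contains hyperedges of all types. A hyperedge of type $a$ has value $a_i$ for its members in class $i$.

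Let $|U|\ge m+2r$. Clearly, $U$ is not quiet for the empty matching. Any other matching consists of one hyperedge $e$, say of type $a$. Choose $i$ with $a_i\ge K$. Obtain a type $a'$ by decreasing $a_i$ by $K-1$ and increasing all other entries by one.

At least $m+r$ agents of $U$ lie outside class $i$, so they contain a hyperedge $e'$ of type $a'$. Each member of $e'$ is either unmatched or strictly prefers $e'$ to $e$. Thus $U$ is not quiet. The theorem follows from $m+2r\le n/2+3n/K$.
\end{proof}

We close with two examples showing that the assumptions of our positive results are needed.

\begin{Rem}\label{rem:trunc}
If bribed agents may only reorder their lists, then no constant fraction can be spared. Let $n=k^2-1$ with $k\ge2$. For every $k$-element set and each of its members, add a hyperedge on this set in which that member is the \emph{leader}. The leader has value $1$ and the others have value $0$. All capacities are one.

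Whatever the preferences, a stable matching is maximal, so it leaves exactly $k-1$ agents unmatched. An unbribed agent that is matched but is not a leader would block together with them, as their leader. Hence at most $2k-2<2\sqrt n$ agents are unbribed.
\end{Rem}

\begin{Rem}
A single capacity per agent cannot be replaced by separate quotas for different kinds of contracts. For every three agents, add a triangle of new edges with cyclic preferences. Let each agent accept at most one edge from each of its triangles, independently of its other choices. In every outcome, each triangle contains a blocking edge, so no three agents are quiet.
\end{Rem}

Theorems~\ref{thm:bribe}, \ref{thm:unit} and~\ref{thm:half} place the fraction of agents that can always be spared between $1/8$ and $1/2$ in general, and between $1/4$ and $1/2$ for unit capacities. The exact values remain open.

\end{document}
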